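\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Shortest On-Line Learning Time of Soft Committee Machines\\
with Correlated Hidden Units\\
-- A Log-Determinant Law and the Inefficiency of Natural Gradient Descent --}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At low learning rates, natural gradient descent has been found to learn two correlated hidden units without a plateau. We ask how fast such a teacher can be learned at all. The teacher is a noiseless soft committee machine with a fixed number $K$ of linearly independent erf units, the inputs are Gaussian, and their dimension $N$ tends to infinity. We consider all on-line rules that keep $o(N)$ vectors and operate on them by inner products and linear combinations. Reaching generalization error $\eps$ requires $\ln\det(I+TH/\eps)-O(1)$ examples per input dimension, where $T$ and $H$ are the Gram matrices of the teacher's weight vectors and activation derivatives. From a nonvanishing initial overlap of full rank, a rule with $2K$ vectors attains this bound up to $O(1)$. The additive constants do not depend on $\eps$ or on the correlations. Thus the best decay exponent is exactly $1/K$, and two units at angle $\kappa$ cannot be resolved before time $4\ln(1/\kappa)-O(1)$. In its order parameter equations, natural gradient descent misses the best exponent for every teacher and every learning rate schedule. For some strongly correlated teachers it does so by a factor exponential in $K$.
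\end{abstract}

\maketitle

\section{Introduction}

Gradient descent (GD) in a soft committee machine spends most of its time near a saddle at which the hidden units are indistinguishable \cite{SS}. Inoue, Park and Okada \cite{IPO} studied how this plateau depends on the angle $\kappa$ between the two weight vectors of a noiseless teacher. They found that it grows rapidly as $\kappa\to0$. For natural gradient descent (NGD) at a low learning rate, they found instead an exponential learning curve that hardly depends on $\kappa$.

A low learning rate makes that exponential slow, so two questions remain. How short can the learning time be made, as a function of the correlations? And is NGD the rule that makes it shortest? With output noise, the Cram\'er--Rao bound settles the late stage of learning, and NGD attains it \cite{Amari,RS}. Without noise that bound is empty. A single unit, for instance, is determined exactly by $N$ stored examples. The limit must come from the inability of an on-line rule to keep its examples.

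Optimal on-line rules have been sought by variational and Bayesian methods \cite{KC,Opper}. Vicente and Caticha \cite{VC} derived a locally optimal rule for soft committee machines and simulated it for orthonormal teachers with at most two units. They noted that it need not be globally optimal, and the global variational problem was taken up in \cite{RSglobal}. Rigorous lower bounds in terms of the precision $\eps$ are known for noiseless linear regression. Following \cite{SSV}, recent preprints \cite{OAI} show that $o(N^2)$ bits of memory force $\Omega(N\ln(1/\eps))$ examples. They allow arbitrary computation on the stored bits, which we do not. They concern a single linear unit, and their constant is not sharp.

In this paper we determine the shortest learning time for $K$ nonlinear units with arbitrary correlations, up to an additive constant. With $\alpha$ denoting the number of examples divided by $N$, and $N\to\infty$, it is
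\begin{equation}\label{eq:law}
\alpha=\ln\det(I+TH/\eps)+O(1),
\end{equation}
where $T$ and $H$ are explicit $K\times K$ matrices (Theorem \ref{th:main}). The lower bound holds for all rules that manipulate $o(N)$ vectors through inner products and linear combinations. The upper bound assumes a nonvanishing initial overlap of full rank, as in the order parameter calculations of \cite{IPO}. The main difficulty is to keep the $O(1)$ term bounded when teacher units merge in an arbitrary pattern. We then contrast this law with NGD, whose decay exponent can be smaller than the best one by a factor of at least $9^{K-o(K)}$ (Theorem \ref{th:ngd}).

\section{Model}

The inputs $\xi\sim\cN(0,I_N)$ are independent. The teacher has $K\ge2$ hidden units and gives the label
\begin{equation}
\zeta=f_B(\xi)=\sum_{k=1}^K g(B_k\cdot\xi),\qquad g(x)=\mathrm{erf}(x/\sqrt2).
\end{equation}
We write $B=[B_1,\dots,B_K]$ and assume that $T=B^\top B$ is positive definite with $T_{kk}\le\beta^2$. Its smallest eigenvalue may be arbitrarily small. The generalization error of a predictor $f$ is $\eps_g=\E\{f_B(\xi)-f(\xi)\}^2$. Define
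\begin{equation}
H_{ij}=\E\,g'(B_i\cdot\xi)g'(B_j\cdot\xi)=\frac{2/\pi}{\sqrt{(1+T_{ii})(1+T_{jj})-T_{ij}^2}},
\end{equation}
\begin{equation}
D(\eps)=\ln\det(I+TH/\eps)=\sum_{i=1}^K\ln(1+\gamma_i/\eps),
\end{equation}
where $\gamma_1\ge\dots\ge\gamma_K>0$ are the eigenvalues of $TH$.

A \emph{rule with $L$ registers} keeps a matrix $X\in\R^{N\times L}$. It knows the Gram matrix $Q=X_0^\top X_0$ of the initial state. For each example it is shown $X^\top\xi$, $|\xi|^2$ and $\zeta$, and it performs
\begin{equation}\label{eq:rule}
X\leftarrow XU+\xi u^\top ,\qquad U\in\R^{L\times L},\quad u\in\R^L .
\end{equation}
Here $U$ and $u$ are arbitrary measurable, possibly randomized, functions of all the numbers shown so far. These numbers determine the current $X^\top X$. The final predictor is any function of $X^\top\xi$, chosen from the same information.

GD is such a rule with $X=J$, the matrix of student weights. So is NGD, because the blocks of the inverse Fisher matrix have the form $\theta_{ij}I+J\Theta_{ij}J^\top$ with coefficients that depend on $J^\top J$ (Eq.~(14) of \cite{IPO}). With $L=o(N)$ the class also contains momentum, averaging, mini-batches, replay of $o(N)$ examples, and students of any depth with $o(N)$ first-layer units. It does not contain coordinatewise nonlinear updates such as Adam.

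The initial knowledge of the student is measured by
\begin{equation}
q_0=T^{-1/2}R^\top Q^{+}R\,T^{-1/2},\qquad R=X_0^\top B,
\end{equation}
where $Q^+$ is the pseudoinverse. The eigenvalues of $q_0$ are the squared cosines of the angles between the spans of $B$ and $X_0$. A parameter $r\in(0,1/2]$ will keep them away from $1$ and, for the upper bound, from $0$. Random initialization gives $q_0\to0$. The initial condition $Q=I$, $R=10^{-2}I$ of \cite{IPO} gives $q_0=10^{-4}T^{-1}$.

Throughout, $c\ge1$ and $\theta\in(0,1]$ denote constants that depend \emph{only on $K$, $\beta$ and $r$}. They may change from line to line. We write $\|\cdot\|$ for the Gaussian $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

\section{Theory}

\subsection{Order parameters and generalization error}

Put $V=BT^{-1/2}$ and $y=V^\top\xi\sim\cN(0,I_K)$, and let $b_k$ be the columns of $T^{1/2}$. Then
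\begin{equation}
\zeta=F(y)=\sum_k g(b_k\cdot y),\qquad \Gamma\equiv\E\,\nabla F\nabla F^\top=T^{1/2}HT^{1/2},
\end{equation}
so $\Gamma$ has the eigenvalues $\gamma_i$. To a subspace $\cS\subset\R^N$ with orthogonal projector $\pi_\cS$ we attach the order parameter $C=V^\top(I-\pi_\cS)V\preceq I$. When $C\succ0$,
\begin{equation}
y=m+C^{1/2}\omega,\qquad m=V^\top\pi_\cS\xi\sim\cN(0,I-C),
\end{equation}
where $\omega\sim\cN(0,I_K)$ is independent of $\pi_\cS\xi$. The smallest error of any function of $\pi_\cS\xi$ is therefore $\cE(C)=\E\Var(\zeta|m)$.

What a label reveals about the unknown field $\omega$ is described by
\begin{equation}
\hat\omega=\E[\omega|m,\zeta],\qquad A(C)=\E\,\hat\omega\hat\omega^\top\preceq I,\qquad
\cI(C)=C^{-1/2}A(C)C^{-1/2}.
\end{equation}
The posterior mean $\hat\omega$ is the basic object of \cite{KC,Opper,VC}, and its second moment also governs message passing in committee machines \cite{Aubin}. These quantities are monotone:
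\begin{equation}\label{eq:mono}
0\prec C'\preceq C\quad\Longrightarrow\quad \cE(C')\le\cE(C),\quad \cI(C')\succeq\cI(C).
\end{equation}
To see this, split $z=y-m$ into independent Gaussian vectors $w+z'$, where $z'$ has covariance $C'$, and take $m'=m+w$. The first inequality is immediate. Since $\E[C'^{-1}z'|m,z]=C^{-1}z$, the vector $\E[C^{-1}z|m,\zeta]$ is a conditional expectation of $\E[C'^{-1}z'|m,w,\zeta]=\E[C'^{-1}z'|m',\zeta]$. Jensen's inequality gives the second.

Uniformity in the correlations comes from the next lemma, which is in the spirit of the Tur\'an--Nazarov inequality \cite{Nazarov}. It applies to every directional derivative of $F$, however much its terms cancel.

\begin{lemma}\label{lem:unif}
Let $\varphi(y)=\sum_{k=1}^K w_k e^{-(b_k\cdot y)^2/2}$ be nonzero, with arbitrary $w_k\in\R$ and $|b_k|\le\beta$. Then
\begin{enumerate}
\item[(i)] $\|\nabla\varphi\|\le c\|\varphi\|$;
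\item[(ii)] $\Pr(|\varphi|\le t\|\varphi\|)\le ct^\theta$ for all $t>0$;
\item[(iii)] $\E\,|\E[\varphi|m]|\ge\|\varphi\|/c$ whenever $C\preceq(1-r)I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_j(y)=\sum_kw_k(b_k\cdot y)^{2j}$ and $\mu=\max_{0\le j\le K}\max_{|u|=1}|M_j(u)|$. Write $y=\sqrt s\,u$ with $|u|=1$. Then
\[
\varphi(y)=\psi(s)\equiv\sum_kw_ke^{-a_ks},\qquad
\nabla\varphi(y)=-\sqrt s\sum_kw_k(b_k\cdot u)\,b_k\,e^{-a_ks},
\]
where $a_k=(b_k\cdot u)^2/2$. In both sums, replace $a\mapsto e^{-as}$ by its Newton interpolation polynomial at $a_1,\dots,a_K$. Divided differences of order $j$ are at most $s^j/j!$ in modulus, so the coefficients of this polynomial are at most $c(1+s)^{K-1}$. The sums become combinations of $M_j(u)$ and of $\nabla M_{j+1}(u)$, respectively, with $j<K$. By the equivalence of norms on polynomials of bounded degree,
\[
\|\varphi\|+\|\nabla\varphi\|\le c\mu .
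\]
It now suffices to prove $\Pr(|\varphi|\le t\mu)\le ct^\theta$. This gives (ii), and it also gives $\|\varphi\|\ge\mu/c$ and hence (i).

Fix $u$. Since $\prod_k(d/ds+a_k)\psi=0$, the vector $v=(\psi,\psi',\dots,\psi^{(K-1)})$ obeys $|v'|\le c|v|$. Hence $|v(s)|\ge e^{-cs}|v(0)|$. Moreover, on $[s,s+1/c]$ one fixed component of $v$ has modulus at least $|v(s)|/c$. The sublevel lemma \cite{CCW} states that if $|\psi^{(j)}|\ge\lambda$ on an interval, with $j\ge1$, then $|\psi|\le t\lambda$ on a subset of measure at most $c_jt^{1/j}$. Summing over intervals (those with $j=0$ are trivial), we find that
\[
\{s\le s_0:\ |\psi(s)|\le t|v(0)|\}
\]
has measure at most $ce^{cs_0}t^{1/K}$. The variable $s\sim\chi^2_K$ is independent of $u$, has a bounded density, and satisfies $\Pr(s>s_0)\le ce^{-s_0/4}$. Taking $s_0$ to be a small multiple of $\ln(1/t)$ gives $\Pr(|\psi(s)|\le t|v(0)|)\le ct^\theta$.

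Next, $\psi^{(j)}(0)=(-1/2)^jM_j(u)$, so $|v(0)|\ge|M_j(u)|/c$ for all $j\le K$. For $j=K$ this uses the differential equation. Choose the $j$ that attains $\mu$. The Carbery--Wright inequality \cite{CW} states that $\Pr(|M(y)|\le t\|M\|)\le c_dt^{1/d}$ for a nonzero polynomial $M$ of degree at most $d$. Thus
\[
\Pr(|M_j(u)|\le t\mu)\le\frac{\Pr(|M_j(y)|\le t\mu)}{\Pr(|y|\le1)}\le ct^{1/(2K)}.
\]
Using the last two probability bounds with $\sqrt t$ in place of $t$ proves the claim.

For (iii), note that by (i) and the Hermite expansion, the admissible functions with $\|\varphi\|=1$ form a relatively compact subset of $L^2$. When $C=(1-r)I$, conditioning on $m$ multiplies the Hermite component of degree $d$ by $r^{d/2}$. This map is injective and continuous from $L^2$ to $L^1$. The $L^1$ norm of the image therefore has a positive minimum on the compact closure. Smaller $C$ is covered by Jensen's inequality.
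\end{proof}

If the label were linear in $\omega$, it would reveal exactly one of the $K$ components of $\omega$, and $\tr A$ would equal $1$. We now show that this is nearly true unless the current error is comparable to one of the $\gamma_i$. Define
\begin{equation}
W=C^{1/2}\Gamma C^{1/2},\qquad S=\tr W,\qquad \nu=\sum_{i=1}^K\min\{\gamma_i/S,\ S/\gamma_i\}.
\end{equation}
From $W\preceq SI$ we get $C^{-1}\succeq\Gamma/S$. Together with $C^{-1}\succeq I$, this yields
\begin{equation}\label{eq:key}
C^{-1}\succeq\tfrac12(I+\Gamma/S).
\end{equation}

\begin{lemma}\label{lem:one}
Let $0\prec C\preceq(1-r)I$ and $0<\eps\le S$. Then
\begin{gather}
\tr A\le1+c\nu^\theta,\label{eq:up}\\
\tr[AW(W+\eps I)^{-1}]\ge1-c\nu^\theta-c(\eps/S)^\theta,\label{eq:low}\\
\tr(AW)\ge S/c,\qquad S/c\le\cE(C)\le S.\label{eq:rough}
\end{gather}
\end{lemma}

\begin{proof}
Let $p=\nabla_\omega\zeta=C^{1/2}\nabla F(y)$, so that $\E\,pp^\top=W$. If $v_1$ is a top unit eigenvector of $W$, then $v_1\cdot p$ is a directional derivative of $F$ with $\|v_1\cdot p\|^2\ge S/K$. Splitting according to whether $(v_1\cdot p)^2\le\sqrt{\tau S}$ and using Lemma \ref{lem:unif}(ii), we obtain
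\begin{equation}\label{eq:ball}
\E\frac{\tau}{\tau+|p|^2}\le c(\tau/S)^\theta\qquad(\tau>0).
\end{equation}

The quantity $\E\|\nabla_\omega p\|_F^2=\E\tr(C\,\nabla^2F\,C\,\nabla^2F)$ increases with $C$. By (\ref{eq:key}) we may replace $C$ by $2(I+\Gamma/S)^{-1}$, whose eigenvalues are $\lambda_i=2S/(S+\gamma_i)$. In an eigenbasis of $\Gamma$ we have $\|\partial_iF\|^2=\gamma_i$, so Lemma \ref{lem:unif}(i) gives
\begin{equation}\label{eq:hess}
\E\|\nabla_\omega p\|_F^2\le\sum_{i,j}\lambda_i\lambda_j\|\partial_i\partial_jF\|^2
\le\sum_i\lambda_i^2\|\nabla\partial_iF\|^2\le c\sum_i\lambda_i^2\gamma_i\le c\nu S .
\end{equation}

\emph{Proof of (\ref{eq:up}).} For a vector field $Y$, let $d^*Y=\omega\cdot Y-\mathrm{div}_\omega Y$. Gaussian integration by parts gives
\[
\E[\chi(\zeta)\,d^*Y|m]=\E[\chi'(\zeta)\,p\cdot Y|m]
\]
for smooth $\chi$, and also $\E(d^*Y)^2\le\E|Y|^2+\E\|\nabla_\omega Y\|_F^2$ \cite{Nualart}. Put
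\[
\Pi=\frac{\tau I+pp^\top}{\tau+|p|^2}.
\]
For a constant vector $v$, the field $(I-\Pi)v$ is orthogonal to $p$. Hence $\E[d^*((I-\Pi)v)|m,\zeta]=0$, that is,
\[
v\cdot\hat\omega=\E[d^*(\Pi v)|m,\zeta].
\]
We have $0\preceq\Pi\preceq I$, and the derivative of $\Pi$ with respect to $p$ is bounded by $c/\sqrt\tau$. Summing second moments over an orthonormal basis of vectors $v$ gives
\[
\tr A\le\E\tr\Pi+\frac{c\nu S}{\tau}=1+(K-1)\E\frac{\tau}{\tau+|p|^2}+\frac{c\nu S}{\tau}.
\]
Now take $\tau=S\sqrt\nu$ and use (\ref{eq:ball}) and $\nu\le K$.

\emph{Proof of (\ref{eq:low}).} Let $\bar p=\E[p|m]=\E[\omega\zeta|m]$ and $s=\E[|p|^2|m]$. The Bessel and Gaussian Poincar\'e inequalities give
\begin{equation}\label{eq:var}
|\bar p|^2\le\Var(\zeta|m)\le s.
\end{equation}
Since $\bar p$ is also the conditional covariance of $\hat\omega$ and $\zeta$, the Cauchy--Schwarz inequality gives $A\succeq\E[\bar p\bar p^\top/s]$. Set $d=s-\bar p^\top W(W+\eps I)^{-1}\bar p$, so that $0\le d\le s$. By the Poincar\'e inequality, (\ref{eq:hess}) and $\E\,\bar p\bar p^\top\preceq W$,
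\[
\E d=\E|p-\bar p|^2+\eps\,\E\,\bar p^\top(W+\eps I)^{-1}\bar p\le c\nu S+K\eps .
\]
Therefore
\[
1-\tr[AW(W+\eps I)^{-1}]\le\E\frac ds\le\E\frac{d+\tau}{s+\tau}\le\frac{\E d}\tau+\E\frac\tau{\tau+|p|^2},
\]
where the last step uses Jensen's inequality. Take $\tau=S\sqrt{\nu+\eps/S}$.

\emph{Proof of (\ref{eq:rough}).} Lemma \ref{lem:unif}(iii) gives $\E|v_1\cdot\bar p|\ge\sqrt S/c$. With (\ref{eq:var}) and $\E s=S$, this proves the bounds on $\cE$. Finally,
\[
\tr(AW)\ge\frac SK\,\E\frac{(v_1\cdot\bar p)^2}{s}\ge\frac SK\,\frac{(\E|v_1\cdot\bar p|)^2}{\E s}\ge\frac Sc. \qedhere
\]
\end{proof}

\subsection{Dynamics of the order parameters}

A general rule has no closed order parameter equations, because it can reweight old examples in the light of later labels. The next lemma shows that over a short block of examples this gains almost nothing.

\begin{lemma}\label{lem:block}
Fix $0<\delta\le1/16$ and a rule with $L=o(N)$. Suppose that at some moment the registers lie in a subspace $\cS$ of dimension $o(N)$, determined by the past, with order parameter $C\succ0$. After $\ell=\delta N+O(1)$ more examples, enlarge $\cS$ by the current registers, and call the new order parameter $C_+$. Then $C_+\succ0$ almost surely, and
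\begin{equation}\label{eq:block}
C_+\succeq C^{1/2}\{I-\delta A(C)-eI\}C^{1/2},
\end{equation}
where $e\ge0$ and $\E[e\,|\,\mathrm{past}]\le c\delta^{5/4}+o(1)$, uniformly in the past.
\end{lemma}

\begin{proof}
Condition on the past and on the private randomness of the rule. Let $\xi'_t$ and $X'$ be the projections of the inputs and registers onto $\cS^\perp$, which has dimension $N'=N-o(N)$. The matrix $V'=(I-\pi_\cS)VC^{-1/2}$ has orthonormal columns, and $\omega_t=V'^\top\xi'_t$. Call the sequence
\[
(\pi_\cS\xi_t,\ \zeta_t,\ X'^\top\xi'_t,\ |\xi'_t|^2),\qquad t=1,\dots,\ell,
\]
the transcript. It determines every choice of the rule, and also $X'^\top X'$ at every step.

Initially $X'=0$. The final $X'$ is thus $\Xi=[\xi'_1,\dots,\xi'_\ell]$ times an $\ell\times L$ matrix determined by the transcript. Let $\Pi$ project $\R^\ell$ onto the column space of that matrix. Let $Z=\Xi^\top V'$, whose rows are the $\omega_t$. We have $C_+=C^{1/2}(I-q')C^{1/2}$ with $q'=V'^\top\pi_{\mathrm{span}X'}V'$. Almost surely the spans of $\Xi$ and $V'$ meet only at $0$, so $C_+\succ0$.

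A unit vector in the span of $X'$ has the form $\Xi a$ with $a=\Pi a$ and $|a|\le1/s_{\min}(\Xi)$. Hence
\begin{equation}\label{eq:qprime}
q'\preceq Z^\top\Pi Z/s_{\min}(\Xi)^2 .
\end{equation}
The bound $\Pr(s_{\min}(\Xi)<\sqrt{N'}-\sqrt\ell-t)\le e^{-t^2/2}$ \cite{DS} shows that $s_{\min}(\Xi)^2\ge N(1-2\sqrt\delta)^2$ with probability $1-o(1)$.

Write $Z=\hat Z+\tilde Z$, where $\hat Z$ has the rows $\hat\omega_t$. These rows are i.i.d.\ with $\E|\hat\omega|^4\le\E|\omega|^4$, so $\E\|\hat Z^\top\hat Z/N-\delta A\|_F=o(1)$. For every unit vector $v$,
\[
|\Pi Zv|^2\le(1+\delta^{1/4})|\hat Zv|^2+(1+\delta^{-1/4})\|\Pi\tilde Z\|_F^2 .
\]
We may always take $e\le1$, since $q'\preceq I$. By (\ref{eq:qprime}), it therefore remains to prove
\begin{equation}\label{eq:resid}
\E\|\Pi\tilde Z\|_F^2\le c\delta^{3/2}N+o(N).
\end{equation}

Consider a decoy experiment in which the labels and the $\omega_t$ are unchanged, but the rule is fed an independent copy of each $\xi'_t$. Let $\mathcal K$ be the relative entropy of the true joint law of the transcript and $Z$ with respect to the decoy law. Given the earlier terms, the groups $(\pi_\cS\xi_t,\omega_t)$ and $(X'^\top\xi'_t,|\xi'_t|^2)$ have the same marginals in both experiments. In the decoy they are independent. By the chain rule, $\mathcal K$ is the sum over $t$ of their conditional mutual informations.

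Conditioning also on $\xi'_1,\dots,\xi'_{t-1}$ leaves those marginals unchanged, so it can only increase each term. Let $\mathcal Y$ be the span of these $d=t-1$ vectors, and let $C_{\mathcal Y}=V'^\top(I-\pi_{\mathcal Y})V'$. By data processing, the $t$th term is at most the information between $\omega_t$ and $(\pi_{\mathcal Y}\xi'_t,|\xi'_t|^2)$ given $\mathcal Y$. This equals
\[
-\tfrac12\E\ln\det C_{\mathcal Y}+\mathsf h(\chi^2_{N'-d})-\mathsf h(\chi^2_{N'-d-K}),
\]
where $\mathsf h$ is differential entropy. The entropy difference is $o(1)$, because $\mathsf h(\chi^2_j)-\frac12\ln j$ converges as $j\to\infty$. Since $\mathcal Y$ is uniformly distributed, $1/(C_{\mathcal Y}^{-1})_{ii}$ has the beta law with parameters $(N'-K+1-d)/2$ and $d/2$. Thus
\[
-\E\ln\det C_{\mathcal Y}\le\E\tr C_{\mathcal Y}^{-1}-K=\frac{Kd}{N'-K-1-d}.
\]
Altogether, $\mathcal K\le K\delta^2N+o(N)$.

Put $b=\delta^{-1/4}$ and $\omega^\circ=\omega\,1\{|\omega|\le b\}$. Let $Z^\circ$ have the rows $\omega^\circ_t-\E[\omega^\circ_t|m_t,\zeta_t]$. Then $\E\|\tilde Z-Z^\circ\|_F^2\le c\ell/b^2\le c\delta^{3/2}N$.

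In the decoy experiment, condition on the transcript. Then $\Pi$ is fixed, and each column $z$ of $Z^\circ$ has independent centered entries, each ranging over an interval of length $2b$. With an auxiliary vector $G\sim\cN(0,I_\ell)$, Hoeffding's lemma gives
\[
\E_{\rm decoy}\,e^{|\Pi z|^2/(4b^2)}=\E_{\rm decoy}\,e^{G\cdot\Pi z/(\sqrt2b)}\le\E\,e^{|\Pi G|^2/4}\le2^{L/2}.
\]
The variational inequality $\E\phi\le\mathcal K+\ln\E_{\rm decoy}e^\phi$ now yields $\E|\Pi z|^2\le4b^2(\mathcal K+L)$ in the true experiment. This proves (\ref{eq:resid}).
\end{proof}

Lemma \ref{lem:block} leads to the recursion
\begin{equation}\label{eq:rec}
C_{k+1}^{-1}=(1+\sigma_k)\{C_k^{-1}+\delta\,\cI(C_k)\},\qquad k=0,\dots,n-1,
\end{equation}
in which the numbers $\sigma_k\ge0$ absorb the errors. Its running time can be found without solving it. We write $A_k,W_k,S_k,\nu_k$ for the quantities attached to $C_k$.

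\begin{lemma}\label{lem:rec}
Suppose that $rI\preceq C_0\preceq(1-r)I$, $0<\delta\le1$, $n\delta^2\le1$ and $\sum_k\sigma_k\le1$. Then the three numbers $n\delta$, $\ln\det C_n^{-1}$ and $D(S_n)$ differ by at most $c$.
\end{lemma}

\begin{proof}
With $\delta'=\delta/(1+\delta)$, the inequalities $0\preceq A_k\preceq I$ give
\begin{equation}\label{eq:dec}
C_{k+1}\preceq C_k^{1/2}(I+\delta A_k)^{-1}C_k^{1/2}\preceq C_k-\delta'C_k^{1/2}A_kC_k^{1/2}.
\end{equation}
So Lemma \ref{lem:one} applies at every step, and (\ref{eq:rough}) yields $S_{k+1}\le(1-\delta/c)S_k$. The sequence $S_k$ thus passes each of the $K$ scales $\gamma_i$ at a geometric rate, wherever these scales lie. Summing geometric series,
\begin{equation}\label{eq:sums}
\delta\sum_{k<n}\nu_k^\theta\le c,\qquad\delta\sum_{k<n}(S_n/S_k)^\theta\le c .
\end{equation}

We close a cycle of three inequalities. First, (\ref{eq:key}) gives $D(S_n)\le\ln\det C_n^{-1}+K\ln2$. Second, (\ref{eq:up}) and (\ref{eq:sums}) give
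\[
\ln\det C_n^{-1}\le K\ln(1/r)+\sum_{k<n}(K\sigma_k+\delta\tr A_k)\le n\delta+c .
\]
Third, let $\Psi(C)=\ln\det(I+\Gamma^{1/2}C\Gamma^{1/2}/S_n)$. This function is nonnegative, increasing and concave, and $\Psi(C_0)\le D(S_n)$. By (\ref{eq:dec}),
\[
\Psi(C_{k+1})\le\Psi(C_k)-\delta'\tr[A_kW_k(W_k+S_nI)^{-1}].
\]
Summing with (\ref{eq:low}) and (\ref{eq:sums}) gives $n\delta'\le D(S_n)+c$. Finally, $n\delta\le n\delta'+1$.
\end{proof}

\section{Analytical Results}

\subsection{The shortest learning time}

\begin{theorem}\label{th:main}
There is a constant $c_*=c_*(K,\beta,r)$ with the following properties. Fix any $T\succ0$ with $T_{kk}\le\beta^2$, fix $\eps>0$ and $\alpha>0$, and let $N\to\infty$.

In (a) and (b), take any rule with $o(N)$ registers and $q_0\preceq(1-r)I$, and run it on $\lfloor\alpha N\rfloor$ examples. The rule may be told $T$ and $R$.
\begin{enumerate}
\item[(a)] If $\alpha\le D(\eps)-c_*$, then $\eps_g>\eps$ with probability tending to one.
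\item[(b)] If $\alpha\le D(\gamma_K)-c_*$, then with probability tending to one the span of $B$ contains a unit vector at squared distance at least $1/c_*$ from the span of the registers.
\item[(c)] Suppose that the initial state consists of $K$ vectors with fixed $Q$ and $R$, and that $rI\preceq q_0\preceq(1-r)I$. There is a rule with $2K$ registers, told neither $T$ nor $R$, which with probability tending to one uses at most $\{D(\eps)+c_*\}N$ examples and outputs a soft committee machine with $K$ units and $\eps_g\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Divide the examples into $n$ blocks, where $\delta=\alpha/n\le1/16$ and $n\delta^2\le1/4$. Let $\cS_k$ be spanned by the contents of the registers at the block boundaries $0,\dots,k$. Its dimension is at most $(n+1)L=o(N)$. Denote its order parameter by $\tilde C_k$.

Let $e_k$ be the errors in Lemma \ref{lem:block}, and put $\sigma_k=2\delta^2+4e_k$. By Markov's inequality, $\sum_k\sigma_k\le1$ except with probability $c\alpha\delta^{1/4}+o(1)$. Since $n$ can be taken arbitrarily large, it suffices to argue on this event.

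For $0\le a\le1$ we have $(1-\delta a-e_k)(1+\delta a)\ge1-\sigma_k/2\ge(1+\sigma_k)^{-1}$. Hence (\ref{eq:block}) implies
\[
\tilde C_{k+1}^{-1}\preceq(1+\sigma_k)\{\tilde C_k^{-1}+\delta\,\cI(\tilde C_k)\}.
\]
Let $C_k$ solve (\ref{eq:rec}) from $C_0=rI\preceq\tilde C_0$. Induction with (\ref{eq:mono}) gives $C_k\preceq\tilde C_k$ for all $k$.

The output is a function of $\pi_{\cS_n}\xi$, so $\eps_g\ge\cE(\tilde C_n)\ge\cE(C_n)\ge S_n/c$. If $\eps_g\le\eps$, then Lemma \ref{lem:rec} gives
\[
\alpha\ge D(c\eps)-c\ge D(\eps)-K\ln c-c.
\]
This proves (a).

For (b), the two matrices in (\ref{eq:key}) at step $n$ have determinants within a factor $c$ of each other, by Lemma \ref{lem:rec}. Since they are ordered, it follows that $C_n^{-1}\preceq c(I+\Gamma/S_n)$. For large $c_*$ the hypothesis forces $D(S_n)<D(\gamma_K)$, that is, $S_n>\gamma_K$. Then $C_n$, and hence $\tilde C_n$, has an eigenvalue of at least $1/(2c)$.
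\end{proof}

\begin{proof}[Proof of (c)]
Suppose first that $T$ and $R$ are known. We use a block form of the Bayesian on-line update of \cite{Opper}. Solve (\ref{eq:rec}) with $\sigma_k=0$, $C_0=I-q_0$, $n\delta=D(\eps)+c+1$ and $n$ large. By Lemma \ref{lem:rec}, $S_n<\eps$.

We construct $N\times K$ matrices $M_k$ such that $M_k^\top M_k$ and $V^\top M_k$ both tend to $I-C_k$ in probability. Start from $M_0=X_0Q^+RT^{-1/2}$. Let $\hat\omega_k(m,\zeta)$ be the posterior mean for $C_k$. During block $k$, accumulate
\[
Y=\frac1N\sum_t\xi_t\,\hat\omega_k(M_k^\top\xi_t,\zeta_t)^\top
\]
in the other $K$ registers. At the end of the block, set
\begin{equation}\label{eq:opt}
M_{k+1}=M_k+Y(I+\delta A_k)^{-1}C_k^{1/2}.
\end{equation}

Given $M_k$, the coefficient $\hat\omega_k$ is a fixed function of the Gaussian vector $(M_k^\top\xi,B^\top\xi)$. The limiting covariance of this vector is nonsingular, and under the limiting law $\hat\omega_k$ has all moments. Gaussian density ratios are locally $L^2$-continuous in the covariance. So the moments needed below are continuous near that limit.

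Apply the law of large numbers to the component of $Y$ in the span of $M_k$ and $B$, using $\E\,m\hat\omega^\top=0$ and $\E\,\omega\hat\omega^\top=A$. The orthogonal component is Gaussian given the coefficients, and its Gram matrix tends to $\delta A_k$. Thus
\[
M_k^\top Y\to0,\qquad V^\top Y\to\delta C_k^{1/2}A_k,\qquad Y^\top Y\to\delta^2A_k^2+\delta A_k .
\]
Under (\ref{eq:opt}), both overlap matrices therefore increase by
\[
C_k^{1/2}\delta A_k(I+\delta A_k)^{-1}C_k^{1/2}=C_k-C_{k+1},
\]
which completes the induction.

The rule outputs $J_i=M_nb_i/\sqrt{1+b_i^\top C_nb_i}$. Since
\[
\E[g(b_i\cdot y)|m]=g\Bigl(b_i\cdot m\big/\sqrt{1+b_i^\top Cb_i}\Bigr),
\]
its error tends to $\cE(C_n)\le S_n<\eps$.

It remains to remove the knowledge of $(T,R)$, which we consider up to relabeling of the teacher units. Spend $\lfloor\sqrt N\rfloor$ examples observing $(x,\zeta)$, where $x\in\R^K$ consists of the initial student fields. The law of this pair determines $(T,R)$, as follows. Put $\Sigma=T-R^\top Q^{-1}R$, and let $R_i$ be the columns of $R$. Then
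\[
\E[\zeta|x]=\sum_ig(a_i\cdot x),\qquad a_i=Q^{-1}R_i/\sqrt{1+\Sigma_{ii}}.
\]
The $a_i$ are linearly independent because $q_0\succ0$. They are determined by this function, since the functions $g(a\cdot x)$ with nonzero $a$ distinct up to sign are linearly independent. Now hold one or two of the $a_i\cdot x$ at zero and send the others to infinity. The limits of $\Var(\zeta|x)$ determine all the numbers $\arcsin\{\Sigma_{ij}/\sqrt{(1+\Sigma_{ii})(1+\Sigma_{jj})}\}$. These determine $\Sigma$, and then $R$ and $T$. A minimum distance estimator over the compact closure of the admissible parameters is therefore consistent.

By the continuity noted above, the rule built for one admissible parameter value succeeds throughout a ball around that value. Shrink the ball so that $D(\eps)$ varies by at most $1$ on it. Enumerate countably many such balls whose concentric open halves cover the admissible set. Run the rule of the first half-ball that contains the estimate. With probability tending to one, its index is at most that of the first half-ball containing the true value. Only finitely many radii are then involved, so with probability tending to one the full ball contains the true value.
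\end{proof}

For $\eps\le\gamma_K$ we have $D(\eps)=K\ln(1/\eps)+\ln\det(TH)+O(1)$. Under the assumptions of (c), the best error at late times is thus
\begin{equation}\label{eq:late}
\eps_g\asymp\{\det(TH)\}^{1/K}e^{-\alpha/K}.
\end{equation}
Earlier, while only $j$ of the $\gamma_i$ exceed the error, the exponent is $1/j$. This is the reverse water-filling pattern of rate--distortion theory \cite{CT}. The $\gamma_i$ are bounded above, and for $T=I$ they are also bounded below. So, up to an additive constant, no correlated teacher takes longer to reach a given error than an orthonormal one.

\subsection{Natural gradient descent}

We contrast (\ref{eq:late}) with the order parameter equations of NGD, Eqs.~(31) and (32) of \cite{IPO}, for a student with $K$ units. In this subsection $Q=J^\top J$ and $R=J^\top B$ depend on time, and implicit constants may depend on $T$. As in least mean squares filtering \cite{DB}, the speed is limited by a fourth moment. Let $h=(g'(B_k\cdot\xi))_{k}$ and $\tilde h=H^{-1/2}h$, and define
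\begin{equation}\label{eq:Lambda}
\Lambda(T)=\max\{\E(\tilde h^\top P\tilde h)^2:\ P=P^\top,\ \|P\|_F=1\}.
\end{equation}

\begin{theorem}\label{th:ngd}
Let $T\succ0$, and let $\eta(\alpha)\ge0$ be any locally bounded learning rate. Consider a solution of the NGD equations that starts with $J$ not contained in the span of $B$, keeps the Fisher matrix invertible, and converges to the teacher. Then
\begin{equation}\label{eq:ngd}
\liminf_{\alpha\to\infty}\alpha^{-1}\ln\eps_g(\alpha)\ge-1/\Lambda(T).
\end{equation}
Moreover, $\Lambda(T)>K$ for every $T\succ0$. Arbitrarily close to the all-ones matrix there are $T\succ0$ with
\begin{equation}\label{eq:nine}
\Lambda(T)\ge\frac{2\cdot9^{K-1}}{K(K+1)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega=Q-RT^{-1}R^\top$, the Gram matrix of the part $J^\perp$ of $J$ orthogonal to the teacher's span. Put $\rho=f_B-f_J$, $h_J=(g'(J_k\cdot\xi))_k$ and $H_J=\E\,h_Jh_J^\top$. The matrix $(\theta_{ij})$ in the inverse Fisher matrix is $H_J^{-1}$. Gaussian integration by parts gives
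\[
\E[\rho\,\xi^\perp h_J^\top]=J^\perp\{-H_J+\mathrm{diag}\,\E[\rho\,g''(J_k\cdot\xi)]\}.
\]
The terms $J\Theta_{ij}J^\top$ contribute $J^\perp$ times averages that are linear in $\rho$. So the drift of $J^\perp$ is $\eta J^\perp(-I+U)$, where $U$ is locally bounded and $U=O(\sqrt{\eps_g})$ near the teacher. Adding the $\eta^2$ term, we have
\begin{equation}\label{eq:Omega}
\frac{d\Omega}{d\alpha}=-\eta(2\Omega-\Omega U-U^\top\Omega)+\eta^2H_J^{-1}\E[\rho^2h_Jh_J^\top]H_J^{-1}.
\end{equation}
The last term is positive semidefinite. By Gronwall's inequality, $\tr\Omega$ stays positive at all finite times.

Label the units so that $\Delta=\|J-B\|_F\to0$, and write $J-B=V\Phi+J^\perp$. Then
\[
\rho=-h\cdot(\Phi^\top y+z)+O(\Delta^2)\quad\text{in }L^4,
\]
where $z\sim\cN(0,\Omega)$ is independent of $y$. The functions $y_jh_k$ are linearly independent, as one sees along generic rays. Hence $\eps_g\asymp\Delta^2=\|\Phi\|_F^2+\tr\Omega$.

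Replacing $P$ by $|P|$ does not decrease the objective in (\ref{eq:Lambda}), so there is a maximizer $P\succeq0$. It satisfies $\E[(\tilde h^\top P\tilde h)\tilde h\tilde h^\top]=\Lambda P$. Since $\tilde h^\top P\tilde h>0$ almost everywhere by analyticity, $P\succ0$. Put
\[
w=\tr(PH^{1/2}\Omega H^{1/2})\asymp\tr\Omega,\qquad
w_\parallel=\E[(h\cdot\Phi^\top y)^2\,\tilde h^\top P\tilde h]\asymp\|\Phi\|_F^2 .
\]
The remainder in the last term of (\ref{eq:Omega}) is $\eta^2O(\Delta^3)=\eta^2o(w+w_\parallel)$. Therefore
\[
\frac{dw}{d\alpha}=-\eta\{2+o(1)\}w+\eta^2\{1+o(1)\}(\Lambda w+w_\parallel)\ge-\{\Lambda^{-1}+o(1)\}w,
\]
whatever the value of $\eta$. This proves (\ref{eq:ngd}).

Taking $P=I/\sqrt K$ gives $\Lambda\ge\E|\tilde h|^4/K>K$, because $|\tilde h|^2$ has mean $K$ and is not constant. Taking $P$ of rank one gives
\begin{equation}\label{eq:kurt}
\Lambda\ge\E\varphi^4/(\E\varphi^2)^2\quad\text{for every nonzero }\varphi\in\mathrm{span}(h_1,\dots,h_K).
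\end{equation}

For (\ref{eq:nine}), take $B_k=(1,-t_k,0,\dots,0)/\sqrt{1-t_k^2}$ with distinct small $t_k$. Mehler's formula reads
\[
\frac1{\sqrt{1-t^2}}\exp\Bigl\{-\frac{(\xi_1-t\xi_2)^2}{2(1-t^2)}\Bigr\}
=e^{-\xi_1^2/2}\sum_{j\ge0}\frac{t^j}{j!}\mathrm{He}_j(\xi_1)\mathrm{He}_j(\xi_2).
\]
Set $j=K-1$. The divided difference of the left side at $t_1,\dots,t_K$ lies in the span of the $h_k$. As the nodes tend to zero, it converges in $L^4$ to a multiple of $e^{-\xi_1^2/2}\mathrm{He}_j(\xi_1)\mathrm{He}_j(\xi_2)$. By independence, the ratio in (\ref{eq:kurt}) for this limit strictly exceeds
\[
\frac{\E\,\mathrm{He}_j^4}{j!^2}=\sum_{i=0}^j\binom ji^2\binom{2i}i
=\sum_{i_1+i_2+i_3=j}\Bigl(\frac{j!}{i_1!\,i_2!\,i_3!}\Bigr)^2\ge\frac{9^j}{\binom{j+2}2}.
\]
The three steps use the product formula for Hermite polynomials, Vandermonde's identity and the Cauchy--Schwarz inequality. Fix nodes small enough for the strict inequality to hold. The ratio for the resulting combination of the $h_k$ is continuous in $T$, so we may perturb $T$ to be positive definite.
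\end{proof}

\section{Saddle}

We return to the teacher of \cite{IPO}, with $K=2$, $T_{11}=T_{22}=1$ and $T_{12}=\cos\kappa$, where $0<\kappa\le\pi/2$. The matrices $T$ and $H$ commute, and
\begin{equation}
\gamma_{1,2}=\frac2\pi(1\pm\cos\kappa)\Bigl(\frac1{\sqrt3}\pm\frac1{\sqrt{3+\sin^2\kappa}}\Bigr),
\qquad\gamma_1\asymp1,\quad\gamma_2\asymp\kappa^4 .
\end{equation}
For initial conditions as in Theorem \ref{th:main}(c), the best attainable error is therefore
\begin{equation}\label{eq:two}
\eps_g\asymp e^{-\alpha}+\kappa^2e^{-\alpha/2},
\end{equation}
with constants independent of $\kappa$. The error at the symmetric saddle, Eq.~(39) of \cite{IPO}, is
\[
\frac4\pi\Bigl\{\arcsin\frac12+\arcsin\frac{\cos\kappa}2-2\arcsin\frac{1+\cos\kappa}4\Bigr\}\asymp\kappa^4 .
\]
Up to constant factors, the optimal curve (\ref{eq:two}) has no plateau at this level. Its exponent drops there from $1$ to $1/2$.

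The time needed to break the symmetry still diverges as $\kappa\to0$. Every unit vector in the teacher's plane lies within $\|J-B\|_F/\sqrt{1-\cos\kappa}$ of the span of $J$. By Theorem \ref{th:main}(b), no rule in our class can make $\|J-B\|_F$ a sufficiently small fraction of $\kappa$ before
\begin{equation}
\alpha=4\ln(1/\kappa)-O(1).
\end{equation}
So the absence of a plateau found in \cite{IPO} cannot be improved to a specialization time independent of the correlation.

Finally, as $\kappa\to0$ the normalized difference $h_1-h_2$ tends to a multiple of $\xi_1\xi_2e^{-\xi_1^2/2}$, where $\xi_1$ is the coordinate along the bisector. Equation (\ref{eq:kurt}) then gives $\liminf_{\kappa\to0}\Lambda\ge243/5^{5/2}>4.3$. For two strongly correlated units, the final decay exponent of NGD is thus less than half of the optimal value $1/2$, under every learning rate schedule.

\section{Conclusion}

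For noiseless erf soft committee machines with Gaussian inputs, rules with $o(N)$ vector registers need time $\ln\det(I+TH/\eps)-O(1)$ to reach error $\eps$. From a nonvanishing initial overlap of full rank, $2K$ registers attain this time up to $O(1)$. Both bounds are uniform in the correlations of the teacher. NGD never attains the resulting exponent $1/K$ in its order parameter equations, and strong correlations can make its exponent exponentially small in $K$.

These results take $N\to\infty$ first, and we have not tracked how the additive constant depends on $K$ or on the initial overlap. The lower bound covers random initialization, but we have not determined the further delay caused by a vanishing initial overlap. We also leave open whether (\ref{eq:law}) holds for all learners with $o(N^2)$ bits of memory.

\end{document}
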